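# Which Action Explores? Sharp Exponents for Greedy Sampling in KL-Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy sampling for KL-regularized preference learning compares an action from the fitted policy with an action from the reference policy. We ask which of the two accounts for its eluder-dimension-independent regret, and find opposite answers in the two standard preference models. Let $1/\eta$ be the regularization weight, and suppress polynomial factors in $\eta$ and logarithms of the horizon and class size. Under general preferences, greedy sampling has worst-case regret $e^{\eta}$, improving the known bound $e^{3\eta}$. The rate is unchanged when both actions are greedy, whereas every rule that selects pairs without using the feedback incurs $e^{2\eta}$. Under the Bradley–Terry model, two reference actions give $e^{\eta}$ and two greedy actions give $e^{2\eta}$. The original mixed pair attains the optimal rate $e^\eta$ in both models, as does greedy least squares under reward feedback. The main tool is a tournament inequality that limits the error a regularized equilibrium can conceal in rarely compared pairs.

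## 1 Introduction

In KL-regularized bandits and reinforcement learning from human feedback (RLHF), the optimal policy of any fitted model is an exponential tilt of a reference policy. A greedy learner therefore keeps randomizing, and Wu et al. (2025) showed that this suffices for logarithmic regret.

Wang, Hong and Wang (2026) recently removed the eluder dimension from these guarantees. For $N$ candidate models, they bound the regret by $O(\eta e^{c\eta}\log T\log(NT/\delta))$. Here $c=2$ under reward feedback (RF) and the Bradley–Terry (BT) model, and $c=3$ under the general preference (GP) model. They attribute the exploration to randomness inherited from the reference policy. In their proofs, adapting the sampling policy only adds a change-of-measure cost. Their preference algorithm, `ORLHF-GS`, draws one greedy action and one reference action, so this explanation can be tested:

> *Which of the two compared actions does the exploring? Can either be replaced by a second draw from the policy of the other?*

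We determine the exact exponent $c$ for each choice.

| Compared pair | BT model | GP model |
|---|---|---|
| reference, reference | 1 | 2 |
| greedy, reference (`ORLHF-GS`) | 1 (previously $\le2$) | 1 (previously $\le3$) |
| greedy, greedy | 2 | 1 |
| best possible | 1 | 1 |

Our contributions are the following.

- We prove that the existing greedy algorithms, without modification, have the optimal exponent $1$ under RF, GP and BT.
- Under GP, the greedy action explores. The reference action can be dropped, while every feedback-independent design has exponent at least $2$.
- Under BT, the reference action explores. Tilting it a fraction $\alpha$ of the way toward the greedy policy gives exponent exactly $1+\alpha$.
- We show that likelihood-ratio bounds alone cannot explain the GP result. When all ratios to the reference are at most $C\ll e^\eta$, greedy regret can be nearly $C^2$.

Sections 2 and 3 cover earlier work and the setting. Section 4 develops an averaging argument for reward feedback, and Section 5 treats preferences. The appendices contain the complete proofs.

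## 2 Related Work

**Greedy Sampling.** The closest work is Wang et al. (2026), whose algorithms and regret criteria we use. Lee et al. (2026) analyze greedy sampling for bilinear preferences under feature coverage. Kang (2026) studies fully on-policy sampling under a different regret criterion, through a change of measure to the reference. Kim et al. (2026) show that on-policy updates can improve coverage under BT preferences. Our GP result is a related effect, valid for arbitrary classes and from any initialization.

Exponential lower bounds for particular on-policy methods appear in Xie et al. (2024) and Nan et al. (2026). Our BT lower bound uses a two-action instance of the former kind. Explicit exploration replaces the exponential factor by an eluder dimension (Zhao et al., 2025; Nan et al., 2026; Wang et al., 2026). It remains preferable when that dimension is small. Our optimality statements concern the worst class of a given size.

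**Coverage and Regularized Games.** Zhao et al. (2024) obtain fast rates from reference coverage, and our BT upper bound is a routine argument of that type. Zhang, Chen and Jiang (2026) use skew-symmetry to prove stability of regularized equilibria under unilateral coverage. Parts (ii) and (iv) of Lemma 5 are versions of their identities. Our averaging lemma is related in purpose to the coverability potential of Xie et al. (2023), and its proof uses a be-the-leader step (Kalai and Vempala, 2005). Lemma 3 rests on a weighted form of Landau's (1953) inequality for tournament scores. Proposition 1 is in the spirit of the double-oracle lower bounds of Zhang and Sandholm (2024).

## 3 Preliminaries

### 3.1 Notation

The action set is finite, contexts are i.i.d. from $d$, and the reference policy $\mu=\pi_{\rm ref}$ has full support. We assume $\eta\ge1$. Most arguments concern one fixed context, which we then omit. For distributions $p,r$ on actions, put
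$$k(p)=\mathrm{KL}(p\|\mu),\qquad D(p,r)=\mathrm{KL}(p\|r)+\mathrm{KL}(r\|p),\qquad H^2(p,r)=\sum_a\big(\sqrt{p(a)}-\sqrt{r(a)}\big)^2 .$$
Total variation satisfies $\mathrm{TV}\le H$. A *Gibbs distribution* is one proportional to $\mu e^{\eta f}$ with $0\le f\le1$. We write $\log_+=\max\{\log,0\}$ and
$$L=66\eta,\qquad \Lambda=4\eta^2Le^\eta=264\,\eta^3e^\eta,\qquad \ell=\log(eT)\log(eN/\delta).$$

### 3.2 Feedback Models and Learning Objective

Before round $t$, the learner reports a policy $\pi_t$. Its regret is $\operatorname{Reg}(T)=\sum_{t\le T}\mathbb E_{x\sim d}\,G(\pi_t)$, with the gap $G$ defined below.

**Reward feedback.** An action $a$ yields a reward in $[0,1]$ with mean $R^\star(a)$. For $R$ with values in $[0,1]$, let $\pi_R\propto\mu e^{\eta R}$, and set $\pi^\star=\pi_{R^\star}$. The gap in the objective $\mathbb E_\pi R^\star-k(\pi)/\eta$ is
$$G(\pi)=\eta^{-1}\mathrm{KL}(\pi\|\pi^\star).\tag{1}$$

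**Bradley–Terry model.** The learner selects a pair $(a,b)$, and $a$ wins with probability $\sigma(R^\star(a)-R^\star(b))$, where $\sigma$ is the logistic function. The gap is again (1).

**General preference model.** Action $a$ beats $b$ with probability $P^\star(a,b)$. Every preference function takes values in $[0,1]$ and is *reciprocal*: $P(a,b)+P(b,a)=1$. Functions of pairs extend bilinearly to distributions. Each $P$ has a unique regularized equilibrium $\pi_P$, and $\pi_P\propto\mu e^{\eta P(\cdot,\pi_P)}$ (Munos et al., 2024; Wu et al., 2025). Set $\pi^\star=\pi_{P^\star}$. The gap against the best response is
$$G(\pi)=\max_\nu\Big\{P^\star(\nu,\pi)-\tfrac12-\tfrac{k(\nu)}\eta\Big\}+\tfrac{k(\pi)}\eta=\tfrac1\eta\Big[k(\pi)+\log\mathbb E_{a\sim\mu}e^{\eta(P^\star(a,\pi)-1/2)}\Big].\tag{2}$$

**Assumption 1 (Realizability).** The true model belongs to a known class of at most $N$ functions. This is assumed throughout.

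### 3.3 Algorithms and Exponents

`RF-GS` fits $\widehat R_t$ by least squares and samples from $\pi_t=\pi_{\widehat R_t}$. For preferences we consider the following family.

> **Algorithm 1: `GS`$(\alpha)$, for $\alpha\in[0,1]$.** In each round $t$:
> 1. Fit a maximum-likelihood model to all earlier comparisons.
> 2. Report its optimal policy (BT) or equilibrium (GP) as $\pi_t$.
> 3. Observe $x_t$ and independently draw $a_t\sim\pi_t$ and $b_t\sim\nu_t\propto\mu^{1-\alpha}\pi_t^{\alpha}$.
> 4. Observe which action wins.

Thus `GS`$(0)$ is `ORLHF-GS`, and `GS`$(1)$ is self-play. The intermediate opponents are the geometric mixtures of Munos et al. (2024). The algorithm `REF` instead draws both actions from $\mu$ in Step 3. Ties between fitted models are broken arbitrarily unless stated otherwise.

An algorithm is *passive* if its choice of pairs never depends on the observed labels. It may use the class, the contexts and the earlier pairs, and its reported policies are unrestricted.

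**Definition 1 (Exponent).** An algorithm has *exponent* $c$ if two conditions hold. First, on every instance its regret is at most $\mathrm{poly}(\eta)e^{c\eta}\ell$ with probability at least $1-\delta$. Second, whenever
$$\eta\ge10,\qquad N\ge e^{2\eta},\qquad T\ge e^{2\eta}\log N,\tag{3}$$
some instance gives it expected regret at least $e^{c\eta}\log N/\mathrm{poly}(\eta)$.

Let $\Delta_t$ be the fitted minus the true mean feedback, meaning the mean reward or the win probability. Let $\rho_i(\cdot\mid x)$ be the law of the action or pair in round $i$. Define
$$\epsilon_t(x)=\frac1t\sum_{i=1}^t\mathbb E_{\rho_i(\cdot\mid x)}\Delta_t^2,\qquad \mathcal E(x)=\sum_{t=1}^T\epsilon_t(x).$$
The following standard bound is the only statistical input to our upper bounds.

**Lemma 1 (Prediction Error).** For each of `RF-GS`, `GS`$(\alpha)$ and `REF`, with probability at least $1-\delta$ we have $\mathbb E_{x\sim d}\,\mathcal E(x)\le3\ell$.

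## 4 Greedy Sampling with Reward Feedback

**Theorem 1 (Regret Bound for `RF-GS`).** With probability at least $1-\delta$, `RF-GS` satisfies $\operatorname{Reg}(T)=O(\eta^3e^\eta\ell)$.

Two Gibbs distributions can have likelihood ratio of order $e^{2\eta}$, so a uniform change of measure cannot give this bound. We charge poorly covered actions only the logarithm of their ratio. Define
$$\Phi(p\|q)=\sum_ap(a)\log_+\frac{p(a)}{Lq(a)},\qquad \Gamma(p,r;q)=D(p,r)-\Phi(p\|q)-\Phi(r\|q).$$

**Proof Sketch of Theorem 1.** Fix a context and let $q_t=\frac1t\sum_{i\le t}\pi_i$.

**Step 1: Stability with a coverage penalty.** Splitting the actions by how well $q_t$ covers them gives
$$\Gamma(\pi_t,\pi^\star;q_t)\le H(\pi_t,\pi^\star)\sqrt{\Lambda\epsilon_t}.\tag{4}$$

**Step 2: Absorbing the penalty.** In one round, $\Gamma$ can be negative. Over time, the divergence pays for both penalties.

**Lemma 2 (Averaging).** Let $r,p_1,\dots,p_n$ be Gibbs distributions and $q_t=\frac1t\sum_{i\le t}p_i$. Then
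$$\sum_{t=1}^nH^2(p_t,r)\le\sum_{t=1}^n\Gamma(p_t,r;q_t).$$

**Step 3: Summation.** Since $H\sqrt{\Lambda\epsilon}\le(H^2+\Lambda\epsilon)/2$, inequality (4) and Lemma 2 yield
$$\sum_{t=1}^TH^2(\pi_t,\pi^\star)\le\Lambda\mathcal E.\tag{5}$$
The gap is at most $6H^2$, and Lemma 1 finishes the argument.

## 5 Greedy Sampling with Preference Feedback

### 5.1 General Preference Model

**Theorem 2 (Regret Bounds under General Preferences).** With probability at least $1-\delta$, `ORLHF-GS` satisfies
$$\operatorname{Reg}(T)=O(\eta^4e^\eta\ell).$$
For every $\alpha\in[0,1]$, including self-play, `GS`$(\alpha)$ satisfies $\operatorname{Reg}(T)=O(\eta^{10}e^\eta\ell)$ with the same probability.

**Proof Sketch of Theorem 2.** Errors now live on pairs of actions, and each coordinate can cost a likelihood ratio close to $e^\eta$. Reciprocity limits how often this happens, because a large part of a policy cannot nearly always beat that same policy.

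**Lemma 3 (Tail of an Equilibrium).** Let $p$ be an equilibrium with $k(p)\le\kappa$, and put $\lambda=e^{\kappa-\eta/2}\mu$. For every real $y$,
$$p\{b:\ p(b)>e^{\eta-y}\lambda(b)\}\le2\max\{y,0\}/\eta .$$

The choice $\kappa=\eta/2$, for which $\lambda=\mu$, is always allowed. The tail bound converts the mass of poorly covered pairs into the penalty $\Phi$.

**Lemma 4 (Stability of Equilibria).** Let $p,r$ be equilibria of any two preference functions, with $k(p),k(r)\le\kappa$. Let $\Delta$ be skew-symmetric, with $|\Delta|\le1$ and $D(p,r)\le\eta\Delta(p,r)$. For every distribution $q$ of full support,
$$D(p,r)\le2\min\{\Phi(p\|q),\Phi(r\|q)\}+H(p,r)\sqrt{\Lambda\,e^{\kappa-\eta/2}\,\mathbb E_{q\times\mu}\Delta^2}.$$

The constant $2$ matters. Twice the minimum is at most the sum of the two penalties, which is what Lemma 2 absorbs. Hence (4) and (5) hold for `ORLHF-GS`. For other opponents, we apply the argument to groups of rounds with similar $k(\pi_t)$ and show that all but a few rounds have $k(\pi_t)$ close to $k(\pi^\star)$.

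The next result shows that the adaptivity of the greedy action is necessary.

**Theorem 3 (Passive Sampling).** Under the GP model, `REF` satisfies $\operatorname{Reg}(T)=O(\eta^3e^{2\eta}\ell)$ with probability at least $1-\delta$. Under (3), every passive algorithm has expected regret $\Omega(\eta^{-4}e^{2\eta}\log N)$ on some instance.

**Comparison with Coverage Bounds.** Let $C\le e^\eta$ be the largest ratio $\pi_P(a\mid x)/\mu(a\mid x)$ over the class. One might expect Theorem 2 to follow from a bound linear in $C$. No such bound holds.

**Proposition 1 (Quadratic Cost of Coverage).** For every integer $h\ge2$, let $K=2^{h+1}-2$ and $\eta=40h^4$. There is a GP instance with $N,C\le K$ on which `ORLHF-GS`, with ties broken in a fixed order, has expected regret $\Omega(K^2/\log^3K)$ by time $K^2$.

Here $\eta=O(\log^4K)$, so every bound of the form $\mathrm{poly}(\eta)C^{2-\varepsilon}\ell$ with $\varepsilon>0$ fails.

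### 5.2 Bradley–Terry Model

Under BT, the two actions exchange roles.

**Theorem 4 (Exact Exponent under the BT Model).** With probability at least $1-\delta$, `GS`$(\alpha)$ satisfies $\operatorname{Reg}(T)=O(\eta e^{(1+\alpha)\eta}\ell)$. The bound for $\alpha=0$ also holds for `REF`. Under (3), `GS`$(\alpha)$ has expected regret $\Omega(\eta^{-1}e^{(1+\alpha)\eta}\log N)$ on some instance, however ties are broken.

The upper bound uses no property of the law of the first action.

### 5.3 Optimality

**Theorem 5 (Lower Bound for All Algorithms).** Under (3), in each of the RF, GP and BT models, every algorithm has expected regret $\Omega(\eta^{-4}e^\eta\log N)$ on some instance. This holds even if its sampled actions are unrelated to its reported policies.

Theorems 2–5 establish every entry of the table in Section 1. Theorems 1 and 5 give exponent $1$ for `RF-GS`.

## 6 Conclusion

Pairing a greedy action with a reference action attains the optimal exponent in both preference models, for different reasons. With a latent reward, the reference action supplies all the coverage needed. With general preferences, the learner must compare strong actions with one another, and greedy sampling finds those comparisons quadratically faster than any passive design in the worst case. Our upper and lower bounds differ by powers of $\eta$ and a factor $\log T$, which we leave open.

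## References

- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Kang, E. H. (2026). Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207.
- Kim, J., Yun, J., Lee, J. D. and Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.*
- Lee, J., Hong, M., Jun, K.-S., Yun, C. and Yun, S.-Y. (2026). Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116.
- Munos, R. et al. (2024). Nash learning from human feedback. *ICML*.
- Nan, T., Li, X., Kroer, C. and Lin, T. (2026). Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382.
- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
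- Wu, D., Shi, C., Yang, J. and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. *NeurIPS*.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie, T. et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Zhang, B. H. and Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*.
- Zhang, T. (2023). *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press.
- Zhang, Y., Chen, C. and Jiang, N. (2026). Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738.
- Zhao, H., Ye, C., Gu, Q. and Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

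## Appendix A. Properties of Gibbs Policies and Equilibria

A Gibbs distribution lies between $e^{-\eta}\mu$ and $e^\eta\mu$. Any two therefore satisfy $|\log(p/r)|\le2\eta$. With $y=\frac14\log u$, we have $(u-1)\log u=4y\coth y\,(\sqrt u-1)^2$ and $1\le y\coth y\le1+|y|$. Hence, for Gibbs distributions,
$$4H^2(p,r)\le D(p,r)\le6\eta H^2(p,r).\tag{6}$$

**Lemma 5.** In the GP model, let $p=\pi_P$ and $r=\pi_Q$.

- **(i)** $\log(p/\mu)=k(p)+\eta(P(\cdot,p)-\frac12)$, and $0\le k(p)\le\eta/2$.
- **(ii)** $D(p,r)=\eta(P-Q)(p,r)$. In particular, $D(p,r)\le\eta$, and $\pi_P$ is continuous in $P$.
- **(iii)** $|k(p)-k(r)|\le\eta H(p,r)$.
- **(iv)** $G(p)\le\min\{1,7\eta H^2(p,\pi^\star)\}$, and $G(\pi)\ge\eta^{-1}\mathrm{KL}(\pi\|\pi^\star)$ for every $\pi$.

*Proof.* Write $\log(p/\mu)=\eta P(\cdot,p)-\log Z$, where $Z\ge1$. Averaging under $p$ and using $P(p,p)=\frac12$ gives $\log Z=\eta/2-k(p)$, which proves (i). Applying (i) to $r$, we get for every $\pi$
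$$\mathrm{KL}(\pi\|r)=k(\pi)-k(r)-\eta\big(Q(\pi,r)-\tfrac12\big).\tag{7}$$
Adding (7) at $\pi=p$ to its counterpart with $p,r$ exchanged gives (ii). Also, (7) gives $k(p)-k(r)\ge\eta(Q(p,r)-Q(r,r))\ge-\eta\,\mathrm{TV}(p,r)$, and symmetry yields (iii).

For (iv), equation (2) and part (i) show $G(p)\le1$. Put $f=P^\star(\cdot,\pi)-P^\star(\cdot,\pi^\star)$, so that $|f|\le\mathrm{TV}(\pi,\pi^\star)$. Substituting (i) and (7) for $\pi^\star$ into (2) gives
$$\eta G(\pi)=\mathrm{KL}(\pi\|\pi^\star)+\log\mathbb E_{\pi^\star}e^{\eta(f-\mathbb E_{\pi^\star}f)}.$$
By Jensen's inequality and Hoeffding's lemma, the last term lies in $[0,\eta^2H^2(\pi,\pi^\star)/2]$. Now apply (6). ∎

By Pinsker's inequality, all three models therefore satisfy
$$G(\pi)\ge2\eta^{-1}\mathrm{TV}^2(\pi,\pi^\star).\tag{8}$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Write $p=\pi_t$, $r=\pi^\star$, $q=q_t$ and $M=\max\{p,r\}$ pointwise. The Gibbs form gives
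$$D(p,r)=\eta\sum_a(p(a)-r(a))\Delta_t(a).$$
On actions with $M>Le^\eta q$, we have $\eta|p-r||\Delta_t|\le M\log(M/(Lq))$. These actions contribute at most $\Phi(p\|q)+\Phi(r\|q)$.

On the other actions, $|p-r|\le2\sqrt{Le^\eta q}\,|\sqrt p-\sqrt r|$. By Cauchy–Schwarz, they contribute at most $H(p,r)\sqrt{\Lambda\epsilon_t}$.

This proves (4), and Lemma 2 gives (5). By (1) and (6), $\sum_tG(\pi_t)\le6\Lambda\mathcal E$ at every context. Integrate over contexts and apply Lemma 1. ∎

### B.2 Proof of Lemma 2

Fix an action $a$, and put $u_t=p_t(a)/r(a)$ and $w_t=Lq_t(a)/r(a)$. Its contribution to $\Gamma(p_t,r;q_t)-H^2(p_t,r)$ is $r(a)F(u_t,w_t)$, where
$$F(u,w)=u\log\min\{u,w\}-\log u+\log\min\{1,w\}-(\sqrt u-1)^2 .$$
It suffices to prove $\sum_tF(u_t,w_t)\ge0$.

**Rounds with $w\ge e$.** If $u\le w$, then $F=(u-1)\log u-(\sqrt u-1)^2\ge0$. If $u>w$, then $F\ge2\sqrt u-1-\log u\ge0$.

**Rounds with $w<e$.** Put $z=u/w$ and $m=\min\{u,w\}$. Then
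$$u\log m=\max\{1,z\}\,m\log m\ge-(1+z)/e,$$
$$-\log u+\log\min\{1,w\}\ge-\log z-1\ge2-e^2z,$$
and $(\sqrt u-1)^2\le1+ez$. Together these give
$$F(u,w)\ge\tfrac12-11\,u/w.\tag{9}$$

**Summation.** Let $I=\{t:w_t<e\}$ and $\Psi(w)=\log_+(e/w)$. This function is convex, with subgradient $\Psi'(w)=-\mathbf 1\{w<e\}/w$. Since $(t-1)(w_{t-1}-w_t)=w_t-Lu_t$, convexity gives
$$t\Psi(w_t)-(t-1)\Psi(w_{t-1})\le\Psi(w_t)+\Psi'(w_t)(Lu_t-w_t).$$
For $t=1$ this is an equality, because $w_1=Lu_1$.

The right side vanishes for $t\notin I$. For $t\in I$ it is at most $2\eta+1-Lu_t/w_t$, because $w_t\ge Le^{-2\eta}$. The left sides sum to $n\Psi(w_n)\ge0$. Hence
$$\sum_{t\in I}u_t/w_t\le3\eta|I|/L=|I|/22 .$$
By (9), $\sum_{t\in I}F(u_t,w_t)\ge0$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 2

We fix a context and bound $\sum_tG(\pi_t)$ deterministically by a multiple of $\mathcal E$. Lemma 1 then gives both claims.

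**The reference opponent.** Apply Lemma 4 with $p=\pi_t$, $r=\pi^\star$, $\Delta=\Delta_t$, $\kappa=\eta/2$ and $q=\frac1t\sum_{i\le t}\pi_i$. Its hypotheses hold by Lemma 5, and $\mathbb E_{q\times\mu}\Delta_t^2=\epsilon_t$. This proves (4), and hence (5). Lemma 5(iv) gives $\sum_tG(\pi_t)\le7\eta\Lambda\mathcal E$.

**General opponents.** Write $k_t=k(\pi_t)$ and $k^\star=k(\pi^\star)$. The normalizer of $\mu e^{\alpha\eta\widehat P_t(\cdot,\pi_t)}$ is nondecreasing in $\alpha$ and equals $e^{\eta/2-k_t}$ at $\alpha=1$. Thus
$$\nu_t\ge e^{k_t-\eta/2}\mu.\tag{10}$$

**Step 1: Groups of rounds.** We partition the rounds by $j=\lfloor k_t-k^\star\rfloor$. Each nonempty group receives a level $\kappa$ and a comparison policy $r$.

- The values $j\in\{-1,0\}$ together form the *central* group, with $\kappa=k^\star+1$ and $r=\pi^\star$.
- Each $j\ge1$ forms an *outer* group, with $\kappa=k^\star+j+2$ and $r=\pi^\star$.
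- Each $j\le-2$ forms an outer group, with $\kappa=k^\star+j+2\in(0,k^\star]$. Here $r=\pi_Q$ for $Q=\frac12+s(P^\star-\frac12)$, where $s\in(0,1]$ is chosen by continuity so that $k(r)=\kappa$.

There are at most $\eta/2+2\le3\eta$ groups. Every round of a group satisfies
$$\kappa-2\le k_t\le\kappa,\qquad k(r)\le\kappa,\qquad D(\pi_t,r)\le\eta\Delta_t(\pi_t,r).$$
When $r=\pi^\star$, the last inequality is Lemma 5(ii). When $j\le-2$, we have $k_t<k(r)$, so (7) gives $Q(\pi_t,r)\le\frac12$. Then $P^\star(\pi_t,r)\le Q(\pi_t,r)$, and Lemma 5(ii) again gives the inequality.

In outer rounds $|k_t-k(r)|\ge1$, so Lemma 5(iii) gives
$$H^2(\pi_t,r)\ge\eta^{-2}.\tag{11}$$
Finally, suppose a group has $n\ge1$ rounds up to some time $t$, and let $q$ be the average of their policies. By (10) and $e^2\le8$,
$$e^{\kappa-\eta/2}\,\mathbb E_{q\times\mu}\Delta_t^2\le8t\epsilon_t/n.\tag{12}$$

**Step 2: Central rounds become the majority.** Put $\theta=1/(24\eta^4)$ and $B=8\Lambda\mathcal E/\theta$. Call round $t$ *sparse* if its group has fewer than $\theta t$ rounds up to time $t$. Each group has at most $\theta\tau$ sparse rounds up to any time $\tau$.

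Evaluate $\Gamma(\pi_t,r;q)$ with $q$ the running average of the group. In sparse rounds it is at most $D(\pi_t,r)\le\eta$. In other rounds, Lemma 4 and (12) bound it by $\frac12H^2(\pi_t,r)+4\Lambda\epsilon_t/\theta$. Lemma 2, applied within a group $I$, now gives
$$\sum_{t\in I,\,t\le\tau}H^2(\pi_t,r)\le2\eta\,\#\{t\in I:\ t\le\tau,\ t\text{ sparse}\}+\frac{8\Lambda}\theta\sum_{t\in I}\epsilon_t.\tag{13}$$
By (11) and (13), the number of outer rounds up to time $\tau\le T$ is at most
$$\eta^2(6\eta^2\theta\tau+B)=\tau/4+\eta^2B .$$
For $\tau\ge4\eta^2B$, at least half of the first $\tau$ rounds are therefore central. In particular, all sparse central rounds occur before time $4\eta^2B$. Applying (13) to the central group yields
$$\sum_{t\text{ central}}H^2(\pi_t,\pi^\star)\le8\eta^3\theta B+B\le2B.\tag{14}$$

**Step 3: Late outer rounds require prediction error.** Let $t\ge24\eta^3B$ be an outer round. Let $q$ be the average of the central policies up to time $t$, of which there are at least $t/2$.

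We have $\Phi(\pi^\star\|q)\le D(q,\pi^\star)$ term by term, since $\log_+\frac1{Lv}\le(v-1)\log v$ for all $v>0$. Convexity of $D$, (6) and (14) then give
$$\Phi(\pi^\star\|q)\le24\eta B/t\le\eta^{-2}.$$
Since $|k_t-k^\star|\ge1$, there is an $s\in(0,1]$ such that $p=\pi_{P^\star+s\Delta_t}$ has $|k(p)-k^\star|=1$. Then $H:=H(p,\pi^\star)\ge1/\eta$. Apply Lemma 4 to $p$ and $\pi^\star$, with $\Delta=s\Delta_t$ and $\kappa=k^\star+1$. Using (6) and (12),
$$4H^2\le2\eta^{-2}+4H\sqrt{\Lambda\epsilon_t}\le2H^2+4H\sqrt{\Lambda\epsilon_t}.$$
Thus $4\eta^2\Lambda\epsilon_t\ge1$. The total number of outer rounds is consequently at most $24\eta^3B+4\eta^2\Lambda\mathcal E$.

**Step 4: Summation.** Each outer round has gap at most $1$. By Lemma 5(iv) and (14),
$$\sum_tG(\pi_t)\le14\eta B+24\eta^3B+4\eta^2\Lambda\mathcal E=O(\eta^{10}e^\eta\mathcal E).\qquad∎$$

### C.2 Proof of Lemma 3

Let $p=\pi_P$, let $V$ be the set in question, and suppose $m=p(V)>0$. Lemma 5(i) gives $p\le\lambda e^{\eta P(\cdot,p)}$, so $P(b,p)>1-y/\eta$ on $V$. By reciprocity, $\sum_{a,b\in V}p(a)p(b)P(b,a)=m^2/2$. Therefore
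$$m(1-y/\eta)<\sum_{b\in V}p(b)P(b,p)\le m^2/2+m(1-m),$$
which gives $m<2y/\eta$. ∎

### C.3 Proof of Lemma 4

Put $\lambda=e^{\kappa-\eta/2}\mu$, $w(a,b)=p(a)r(b)-p(b)r(a)$ and $W=\{w>0\}$. Skew-symmetry gives $\Delta(p,r)=\sum_Ww\Delta$. Define the set of poorly covered pairs
$$U=\big\{(a,b):\ p(a)r(b)>Le^\eta\max\{q(a)\lambda(b),\ \lambda(a)q(b)\}\big\}.$$

**Pairs in $U$.** Fix $a$ and put $y=\log\frac{p(a)}{Lq(a)}$. If $(a,b)\in U$, then $r(b)>e^{\eta-y}\lambda(b)$. Applying Lemma 3 to $r$ and averaging over $a\sim p$ gives $\eta\,(p\times r)(U)\le2\Phi(p\|q)$. Fixing $b$ and applying Lemma 3 to $p$ gives the bound $2\Phi(r\|q)$ in the same way. Since $w\Delta\le p(a)r(b)$ on $W$,
$$\eta\sum_{W\cap U}w\Delta\le2\min\{\Phi(p\|q),\Phi(r\|q)\}.$$

**Pairs outside $U$.** Let $g(a,b)=\sqrt{p(a)r(b)}-\sqrt{p(b)r(a)}$. On $W$ we have $w\le2g\sqrt{p(a)r(b)}$. Moreover,
$$\sum_Wg^2=1-\Big(\sum_a\sqrt{p(a)r(a)}\Big)^2\le H^2(p,r).$$
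By Cauchy–Schwarz, every $W'\subseteq W$ satisfies
$$\sum_{W'}w\Delta\le2H(p,r)\Big(\sum_{W'}p(a)r(b)\Delta(a,b)^2\Big)^{1/2}.\tag{15}$$
The set $W$ contains at most one ordering of each pair, and $\Delta^2$ is symmetric. For $W'=W\setminus U$, the inner sum is thus at most
$$Le^\eta\sum_W\big(q(a)\lambda(b)+\lambda(a)q(b)\big)\Delta(a,b)^2\le Le^\eta e^{\kappa-\eta/2}\,\mathbb E_{q\times\mu}\Delta^2 .$$
Adding the two contributions to $\eta\Delta(p,r)$ proves the lemma. ∎

### C.4 Proofs of Theorems 3 and 5

**Upper bound for `REF`.** Use (6), Lemma 5(ii) and (15) with $W'=W$. Since $\pi_t\times\pi^\star\le e^{2\eta}\mu\times\mu$, we obtain $4H^2\le2\eta e^\eta H\sqrt{\epsilon_t}$ for $H=H(\pi_t,\pi^\star)$. Thus $G(\pi_t)\le2\eta^3e^{2\eta}\epsilon_t$, and Lemma 1 applies.

**The hard instances.** Regret is nondecreasing in time, so it suffices to prove each lower bound at some horizon $T_0\le e^{2\eta}\log N$.

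Take $S=\lfloor\log N/(2\eta)\rfloor$ equally likely contexts and actions $0,1,\dots,K$, where $K=\lfloor e^\eta/8\rfloor$. Set $\mu(0)=\eta e^{-\eta/2}\le0.07$ and divide the remaining mass equally. Then $\mu(i)\ge7e^{-\eta}$ for $i\ge1$.

In the model $P_\varnothing$, action $0$ always beats the others, and the others tie among themselves. For distinct $i,j\ge1$, the model $P_{ij}$ modifies this so that $i$ always beats every other action, and $j$ always beats every other action except $i$. The class selects one $P_{ij}$ per context, so its size is at most $K^{2S}\le N$. We draw the truth uniformly from it.

We claim that $p=\pi_{P_{ij}}$ satisfies
$$p(i)\ge\frac1{2\eta},\qquad p(i)-p(j)\ge\frac1{5\eta}.\tag{16}$$
Put $m=p(i)+p(j)$, $y=p(0)$ and $z=1-m-y$. Against $p$, the win rates of $i$, $j$, $0$ and any remaining action are respectively
$$1-\tfrac{p(i)}2,\qquad 1-p(i)-\tfrac{p(j)}2,\qquad z+\tfrac y2,\qquad \tfrac z2 .$$
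Suppose $m<1/\eta$. Then $y/z\ge\mu(0)e^{\eta(1-m)/2}\ge\eta/2$, so $z\le2/\eta$ and $y\ge0.7$. It follows that
$$p(i)\ge y\,\frac{\mu(i)}{\mu(0)}\,e^{\eta(1-z)/2}\ge\frac{4.9}{e\eta}>\frac1\eta,$$
a contradiction. Hence $m\ge1/\eta$. Since $p(i)/p(j)=e^{\eta m/2}$, we have $p(i)-p(j)=m\tanh(\eta m/4)$, and (16) follows.

**Passive algorithms.** Let $T_0=\lfloor S\binom K2/2\rfloor$, and fix a context $x$ with parameters $(i,j)$. The selected pairs are independent of the truth. With probability at least $1/2$, the pair $\{i,j\}$ is therefore never compared at $x$ by time $T_0$.

Each such history is equally likely under $P_{ij}$ and $P_{ji}$, which differ only on that pair. By (16), their equilibria are at total variation distance at least $1/(5\eta)$. By (8) and the triangle inequality, any policy has average gap at least $1/(50\eta^3)$ under the two models. Averaging over $x$ gives expected regret at least $T_0/(100\eta^3)$. This proves Theorem 3.

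**Arbitrary algorithms.** Let $T_0=\lfloor SK/16\rfloor$, and fix $x$ and $t\le T_0$. Couple the true run with a null run that uses $P_\varnothing$ at $x$. The null run is independent of the parameters $(i,j)$ of $x$.

The runs agree until $i$ or $j$ is played at $x$, which happens by time $T_0$ with probability at most $4T_0/(SK)\le1/4$. In the null run, $\pi_t(i\mid x)>1/(4\eta)$ has probability at most $4\eta/K\le1/4$. By (8) and (16), the true gap at $x$ is at least $1/(8\eta^3)$ with probability at least $1/2$. The expected regret is thus at least $T_0/(16\eta^3)$.

For RF and BT, use the rewards $R_i(a)=\mathbf 1\{a=i\}$ and the null reward $0$. Then $\pi^\star(i)\ge7/8$, and the same coupling applies. This proves Theorem 5. ∎

### C.5 Proof of Proposition 1

**Construction.** There is one context. The actions are the $K$ non-root nodes of a complete binary tree of depth $h$. The reference is uniform, so $C\le K$.

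Put $\xi=1/(4h^2)$. Under $P^\star$, each node ties with its ancestors. For any other pair, let $u$ and $v$ lie in the right and left subtrees of their lowest common ancestor $c$. Set $P^\star(u,v)=\frac12+h\xi$ if $u$ is a child of $c$, and $P^\star(u,v)=\frac12-\xi$ otherwise.

Number the leaves $1,\dots,2^h$ from left to right. Let $\omega_j$ be uniform on the $h$ nodes of the path to leaf $j$. Let $V_j$ be the set of right siblings of nodes on that path. The model $P_j$ equals $P^\star$, except that leaf $j$ always beats each node of $V_j$. The class is $\{P_j\}$, and $P_{2^h}=P^\star$. Ties go to the smallest index.

**Equilibria.** On path $j$ we have $P_j(b,\omega_j)=\frac12$. Let $b$ be off the path, and let $m\in[1,h]$ be the number of path nodes that are not its ancestors. Then
$$h\big(P_j(b,\omega_j)-\tfrac12\big)=\begin{cases}-h\xi+(m-1)\xi,& b\text{ is left of the path},\\ (m-1)h\xi-\tfrac12,& b\in V_j,\\ -m\xi,&\text{otherwise}.\end{cases}$$
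Each value is at most $-\xi$. Apply (2) and Lemma 5(iv) with $P_j$ in place of $P^\star$. Since $\eta\xi/h=10h$ and $K\le4^h$,
$$\mathrm{KL}(\omega_j\|\pi_{P_j})\le\log(1+Ke^{-10h})\le K^{-6}.$$
Hence $\mathrm{TV}(\omega_j,\pi_{P_j})\le K^{-3}$. For $j<2^h$ there is a node $b\in V_j$, and $P^\star(b,\omega_j)\ge\frac12+\xi$. Taking $\nu$ in (2) to be the point mass at $b$ gives
$$G(\pi_{P_j})\ge\xi-K^{-3}-\eta^{-1}\log K\ge\xi/2.$$

**Dynamics.** Let $T_0=\lfloor K^2/(8h)\rfloor$. The probability that some first action leaves the path of the current estimate by time $T_0$ is at most $T_0K^{-3}\le1/4$.

Until that happens, the following holds by induction when the estimate is $P_j$. Earlier models have likelihood zero, later models have the likelihood of $P^\star$, and $P_j$ has at least that likelihood. Indeed, for $j'>j$, path $j$ contains neither leaf $j'$ nor a node of $V_{j'}$. The index can increase only by one, and only when the second action lies in $V_j$. This has probability at most $h/K$ per round.

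The expected number of increases in this period is at most $K/8$, while reaching $P^\star$ takes $K/2$ of them. By Markov's inequality, with probability at least $1/2$ the estimate is wrong in all $T_0$ rounds. The expected regret is at least $T_0\xi/4=\Omega(K^2/h^3)$. ∎

### C.6 Proof of Theorem 4

**Upper bound.** Put $g=\widehat R_t-R^\star$ and $p_s=\pi_{R^\star+sg}$. Since $\frac{d}{ds}\mathbb E_{p_s}g=\eta\operatorname{Var}_{p_s}g$ and $p_s\le e^\eta\mu$,
$$G(\pi_t)\le\eta^{-1}D(\pi_t,\pi^\star)=\eta\int_0^1\operatorname{Var}_{p_s}g\,ds\le\eta e^\eta\operatorname{Var}_\mu g .$$
We have $\nu_i\ge e^{-\alpha\eta}\mu$. For every first action $a$, therefore,
$$\mathbb E_{b\sim\nu_i}(g(a)-g(b))^2\ge e^{-\alpha\eta}\operatorname{Var}_\mu g.$$
Also $|\Delta_t(a,b)|\ge|g(a)-g(b)|/6$, because $\sigma'\ge1/6$ on $[-1,1]$. Hence $G(\pi_t)\le36\eta e^{(1+\alpha)\eta}\epsilon_t$, and Lemma 1 applies. The same argument with $\alpha=0$ covers `REF`.

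**Lower bound.** Take $S=\lfloor\log_2N\rfloor$ equally likely contexts and two actions with $\mu(1)/\mu(0)=e^{-\eta}$. Separately at each context, the class allows $(R(0),R(1))$ to be the true value $(0,1)$ or the wrong value $(1,0)$. The likelihood factorizes over contexts. Let $T_0=\lfloor Se^{(1+\alpha)\eta}/4\rfloor$.

Fix $x$, and call a round *informative* if it compares distinct actions at $x$. If the estimate at $x$ is correct, then $\pi_t=\pi^\star$ is uniform there, and the round is informative with probability $1/(2S)$. If it is wrong, then $\pi_t(1)\le e^{-2\eta}$ and $\nu_t(1)\le e^{-(1+\alpha)\eta}$. In that case the round is informative with probability at most $1/(2T_0)$, and the gap at $x$ is at least $1/(4\eta)$ by (8).

Run the algorithm indefinitely, and let $\tau$ be the first informative round, which is almost surely finite. The expected number of rounds up to $\tau$ with a correct estimate is at most $2S$. This number is thus at most $T_0/2$ with probability at least $1/2$.

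Conditionally on the past, action $0$ wins at time $\tau$ with probability $\sigma(-1)\ge1/4$. The wrong value is then the unique maximizer at $x$ until the next informative round. With conditional probability at least $1/2$, none occurs in the following $T_0$ rounds.

With probability at least $1/16$, the estimate at $x$ is therefore wrong in at least half of the first $T_0$ rounds. Averaging over $x$ gives expected regret at least $T_0/(128\eta)$. ∎

## Appendix D. Proof of the Auxiliary Lemma 1

We use the standard exponential-moment argument (see Zhang, 2023). Fix a candidate model with error $\Delta$.

For preferences, let $W_i$ be the square root of its likelihood ratio to the truth on the $i$th label. Given the past, the context and the pair, the mean of $W_i$ is the Hellinger affinity of two Bernoulli laws. This is at most $1-\Delta^2/2$.

For an observed reward $y_i$, let $W_i=\exp((R^\star-y_i)^2-(R-y_i)^2)$, with both functions evaluated at the $i$th context and action. Hoeffding's lemma bounds its conditional mean by $e^{-\Delta^2/2}\le1-\Delta^2/3$.

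In both cases,
$$\prod_{i\le n}W_i\exp\big(\tfrac13\mathbb E_{x\sim d}\mathbb E_{\rho_i}\Delta^2\big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $N/\delta$ for all $n$ and all candidates. The estimate in round $t$ satisfies $\prod_{i<t}W_i\ge1$, so
$$\sum_{i<t}\mathbb E_{x\sim d}\mathbb E_{\rho_i}\Delta_t^2\le3\log(N/\delta).$$
The term $i=t$ adds at most $1$. Thus $\mathbb E_x\epsilon_t(x)\le3\log(eN/\delta)/t$, and summing over $t\le T$ proves the lemma. ∎
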